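\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tT}{\tilde{\mathcal{T}}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\pr}{\mathrm{pr}}

\begin{document}

\title{Large Deviations of Non-Stochastic Particles on Sparse Erd\H{o}s--R\'enyi Graphs:\\
A Short Proof, with a Corrected Rate Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ deterministic particles with bounded Lipschitz coefficients, each driven by an average over its neighbors in a sparse directed Erd\H{o}s--R\'enyi graph. The connection kernel is continuous and positive, and the mean degree diverges, at any rate. We give a short direct proof of the Large Deviation Principle for the empirical measure of the trajectories, with the hypotheses, speed and topology stated by MacLaurin (arXiv:2010.14421). The rate function printed there is not correct: one must impose a constraint on a marginal and then take the lower semicontinuous envelope. We show that both changes are needed, and we give a second formula that involves no envelope. The general theorem of that paper, which transfers large deviations from a nested empirical measure to the dynamics, is false as stated. We give a counterexample, and a short proof under an added hypothesis of exponential tightness.
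\end{abstract}

\section{Deterministic Particle Systems on Random Graphs}

Differential equations coupled along the edges of a random graph are a common model for networks of neurons and oscillators. When the equations carry no noise and the initial state is fixed, unusual collective behavior can only come from unusual wiring. Large deviations theory asks how unlikely such wiring is.

For $N$ noisy particles on graphs of diverging degree, the large deviations at speed $N$ are those of the mean-field model \cite{CDG,OR}. Without noise, the relevant speed is the expected number of edges. Dupuis and Medvedev \cite{DM} treat dense graphs by extending the cut-norm theorem of Chatterjee and Varadhan \cite{CV}, and they also discuss sparse graphs. Their interaction is normalized by a deterministic factor.

The work closest to ours is that of MacLaurin \cite{M}, who normalizes the interaction by the actual degree and lets the mean degree diverge arbitrarily slowly. He records the graph in a nested empirical measure, which lists the initial state of each vertex together with the distribution of the initial states of its neighbors. His Theorem 2.1 asserts that a map $\Psi$ from this measure to the empirical measure of trajectories is continuous for a certain compact topology $\tT$. His Theorem 2.2 uses $\Psi$ to transfer a Large Deviation Principle (LDP), and his Theorem 2.3 deduces the LDP on sparse Erd\H{o}s--R\'enyi graphs. We know of no other proof of these statements.

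Our aim is a simpler proof. However, \emph{the three theorems are false as printed} (Proposition \ref{prop:false}), so what we prove are corrected versions, which carry the same numbers.
\begin{itemize}
\item The Erd\H{o}s--R\'enyi LDP holds with no added hypothesis, at the same speed and in the same topology. Only the formula for the rate function changes (Theorem \ref{thm:sparse}). This is our main result.
\item The map $\Psi$ is measurable and $\tT$-continuous (Theorem \ref{thm:psi}), but $\tT$ is not compact in general. The error is in \cite[Lemma 4.3]{M}, where open sets that cover a dense subset of a compact space are taken to cover the whole space.
\item The transfer theorem holds if the laws are also assumed to be exponentially tight for $\tT$ (Theorem \ref{thm:transfer}). Without an added assumption, the trajectories may satisfy no LDP at all.
\end{itemize}

Our method is to color each vertex by its entire trajectory. This coloring depends on the graph in a complicated way. At any fixed resolution, however, there are only $e^{O(N)}$ colorings, and this factor is negligible as soon as the mean degree diverges. The upper bound is therefore one exponential Markov inequality followed by a union bound. For the lower bound we fix a coloring in advance, prescribe how many neighbors of each color every vertex has, and apply Stirling's formula. A contraction estimate shows that the trajectories then follow their colors.

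The normalization by the degree needs no separate treatment. The upper bound only tests whether an average over neighbors is positive, and the denominator does not affect this. As a result, the proof of the LDP dispenses with the main steps of \cite{M}: the LDP for a single row of the adjacency matrix, the estimates on small and large degrees, the projective limit, the change of measure, the tower of topologies and the Euler scheme.

Several ingredients are borrowed. The model, the map $\Psi$, the topology $\tT$ and the form $c-e^{-R}$ of the cost of one vertex are due to MacLaurin. Treating mean-field dynamics as a fixed point on path space goes back to Dobrushin \cite{Dob} and Tanaka \cite{Tan}; see also \cite{CDFM}. The set $\cA$ below is constructed like Hutchinson's attractor \cite{Hut}. A union bound over $e^{O(N)}$ functions of the vertices is the standard proof of cut-norm concentration (see \cite[Lemma 5.1]{DM}), and sparse graphs are studied through their colorings in \cite{BCG}. Towers of nested measures, and the continuity of neighbor-averaging recursions on them, appear in \cite{GR,CLMWW,BLHVM}. A lower semicontinuous envelope also occurs in the LDP for dense block models \cite{BCGPS}.

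Section \ref{sec:results} states the results. Section \ref{sec:sparse} proves the Erd\H{o}s--R\'enyi theorem and uses nothing from later sections. Section \ref{sec:general} proves the two general theorems, and Section \ref{sec:false} contains the counterexamples.

\subsection{Notation}

Write $I_n=\{-n,\dots,n\}$ and $N=2n+1$. Fix $T>0$, and let $\cW$ be the space of continuous paths $[0,T]\to\R^d$ with the uniform topology. The space $\cP(Y)$ of Borel probability measures on $Y$ carries the weak topology unless we say otherwise. If $Y$ is a compact metric space, so is $\cP(Y)$ under the Wasserstein distance $d_W$ of order one. The image of a measure $\mu$ under a map $z$ is $z_*\mu$. We use the conventions $\inf\emptyset=\infty$, $e^{-\infty}=0$ and $0\log0=0$.

For a compact metric space $Y$, $\alpha\in\cP(Y)$ and a finite measure $m\neq0$ on $Y$, set $R(\alpha|m)=\int\log\frac{d\alpha}{dm}\,d\alpha$ if $\alpha\ll m$, and $R(\alpha|m)=\infty$ otherwise. The Donsker--Varadhan formula (\cite[Lemma 6.2.13]{DZ}, applied to $m/m(Y)$) states that
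\begin{equation}\label{eq:DV}
R(\alpha|m)=\sup_{h\text{ continuous}}\Big\{\int h\,d\alpha-\log\int e^h\,dm\Big\}.
\end{equation}
In particular, $e^{-R(\alpha|m)}\le m(Y)$.

Random variables $Z_n$ satisfy an LDP with speed $v_n\to\infty$ and rate function $I$ if $I$ is lower semicontinuous with values in $[0,\infty]$ and, for closed $F$ and open $O$,
\[
\limsup_{n\to\infty}v_n^{-1}\log\Prob(Z_n\in F)\le-\inf_FI,\qquad
\liminf_{n\to\infty}v_n^{-1}\log\Prob(Z_n\in O)\ge-\inf_OI .
\]
The rate function is \emph{good} if its level sets are compact. In that case, if $\psi$ is a continuous map between Hausdorff spaces, then $\psi(Z_n)$ satisfies an LDP with good rate function $y\mapsto\inf_{\psi^{-1}(y)}I$. This is the contraction principle \cite[Theorem 4.2.1]{DZ}.

\section{Statement of the Model and Main Results}\label{sec:results}

Throughout, $G:\R^d\to\R^d$ and $f:\R^d\times\R^d\to\R^d$ are bounded and Lipschitz, $\Theta$ is a compact metric space of labels, and $U:\Theta\to\R^d$ is continuous. Vertex $j\in I_n$ has a label $\theta^j\in\Theta$, and the labels are distinct. The connections are $w^{jk}\in\{0,1\}$, and each set of neighbors $\Xi_j=\{k:w^{jk}=1\}$ is nonempty. The particles solve
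\begin{equation}\label{eq:ode}
\frac{du^j}{dt}=G(u^j)+\frac1{|\Xi_j|}\sum_{k\in\Xi_j}f(u^j,u^k),\qquad u^j(0)=U(\theta^j).
\end{equation}
The general setting of \cite{M} is the case in which $\Theta$ is a closed ball in $\R^d$ and $U$ is the identity. The nested empirical measure and the empirical measure of trajectories are
\[
\hat\mu^n_*=\frac1N\sum_{j\in I_n}\delta_{(\theta^j,\hat\mu^n_j)},\quad\text{where }\hat\mu^n_j=\frac1{|\Xi_j|}\sum_{k\in\Xi_j}\delta_{\theta^k},
\qquad\text{and}\qquad
\hat\mu^n_T=\frac1N\sum_{j\in I_n}\delta_{u^j}\in\cP(\cW).
\]

We write \eqref{eq:ode} as a fixed point equation. Let $\cX$ be the set of labeled paths $x=(\theta_x,u_x)\in\Theta\times\cW$ such that $u_x(0)=U(\theta_x)$ and $u_x$ is $(\|G\|_\infty+\|f\|_\infty)$-Lipschitz. It is compact by the Arzel\`a--Ascoli theorem. Put $\pr(x)=u_x$. For $\theta\in\Theta$ and $\alpha\in\cP(\cX)$, let $S(\theta,\alpha)=(\theta,u)\in\cX$, where $u$ solves
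\[
\frac{du}{dt}=G(u(t))+\int f(u(t),u_y(t))\,\alpha(dy),\qquad u(0)=U(\theta).
\]
A \emph{network} is a measurable space $E$ with a measurable label map $\theta:E\to\Theta$ and a Markov kernel $(K_e)_{e\in E}$ on $E$. Its \emph{solution} is the measurable map $x:E\to\cX$ such that
\begin{equation}\label{eq:network}
x(e)=S\big(\theta(e),x_*K_e\big)\qquad\text{for all }e\in E .
\end{equation}
Lemma \ref{lem:fixed} shows that there is exactly one solution. System \eqref{eq:ode} is the network with $E=I_n$ and $K_j$ uniform on $\Xi_j$, and its solution is $x^j=(\theta^j,u^j)$.

Every $\mu\in\cP(\Theta\times\cP(\Theta))$ also defines a network. Let $\Lambda_{\mu,\eta}$ be the conditional law under $\mu$ of the second coordinate, given that the first equals $\eta$. We fix any version that is defined everywhere and is jointly Borel in $(\mu,\eta)$.\footnote{To construct one, take nested finite Borel partitions of $\Theta$ with mesh tending to zero, condition on the cell containing $\eta$, and pass to the weak limit. Use a fixed default value if a cell is null or the limit does not exist. By martingale convergence this is a version of the conditional law.} Take $E=\Theta\times\cP(\Theta)$, labeled by its first coordinate, with kernel
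\[
K^\mu_{(\theta,\beta)}(d\eta,d\beta')=\beta(d\eta)\,\Lambda_{\mu,\eta}(d\beta').
\]
Let $x^\mu$ be the solution of this network, and define
\[
\Psi\mu=\pr_*x^\mu_*\mu\in\cP(\cW).
\]
This is the push-forward map of \cite[Section 4]{M}, written as a fixed point instead of a limit of Euler schemes. The topology $\tT$ on $\cP(\Theta\times\cP(\Theta))$ is recalled in Section \ref{sec:general}.

\begin{theorem}\label{thm:psi}
(i) The map $\Psi$ is Borel, and $\hat\mu^n_T=\Psi\hat\mu^n_*$ for every $n$ and every graph as above.

(ii) The topology $\tT$ is separable, metrizable and finer than the weak topology, and $\Psi$ is $\tT$-continuous.
\end{theorem}

\begin{theorem}\label{thm:transfer}
Let the labels and connections be random, with any joint law. Suppose that $\hat\mu^n_*$ satisfies an LDP in the weak topology, with speed $v_n$ and good rate function $I$. Suppose in addition that its laws are exponentially tight for $\tT$: for each $M$ there is a $\tT$-compact set $F$ with $\limsup_nv_n^{-1}\log\Prob(\hat\mu^n_*\notin F)\le-M$. Then $\hat\mu^n_T$ satisfies an LDP with speed $v_n$ and good rate function $\gamma\mapsto\inf\{I(\mu):\Psi\mu=\gamma\}$.
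\end{theorem}

\subsection{Large Deviations on Sparse Erd\H{o}s--R\'enyi Graphs}\label{sec:ER}

Now let $\Theta$ be the circle $\mathbb{S}^1$ or the interval $[-\pi,\pi]$, with normalized Lebesgue measure $\lambda$. The interval allows the position to be one of the real coordinates of $U$. The proofs are the same in both cases, and we refer to subintervals as arcs. Put $\theta^j=2\pi j/N$. Let $C:\Theta^2\to(0,\infty)$ be continuous, and write
\[
C_{jk}=C(\theta^j,\theta^k),\qquad c(\theta)=\int C(\theta,\eta)\,\lambda(d\eta),\qquad\bar c=\int c\,d\lambda .
\]
We take $w^{jj}=1$. The variables $w^{jk}$ with $j\ne k$ are independent, with $\Prob(w^{jk}=1)=\rho_nC_{jk}$, where
\begin{equation}\label{eq:rho}
\rho_n\to0,\qquad N\rho_n\to\infty .
\end{equation}

The rate function is built from the set of attainable labeled paths,
\[
\cA=\bigcap_{m\ge0}\cX_m,\qquad\text{where }\cX_0=\cX,\quad\cX_{m+1}=S\big(\Theta\times\cP(\cX_m)\big).
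\]
Let $\cM$ be the set of $\nu\in\cP(\cA)$ under which the label has law $\lambda$. For $\nu\in\cM$, the measure $m^\nu_\theta(dy)=C(\theta,\theta_y)\,\nu(dy)$ has mass $c(\theta)$. Define
\begin{align}
\ell_\nu(\theta,\alpha)&=c(\theta)-\exp\big(-R(\alpha|m^\nu_\theta)\big)\in[0,c(\theta)],&&\theta\in\Theta,\ \alpha\in\cP(\cA),\nonumber\\
L_\nu(x)&=\inf\big\{\ell_\nu(\theta_x,\alpha):\alpha\in\cP(\cA),\ S(\theta_x,\alpha)=x\big\},&&x\in\cA,\label{eq:L}\\
J(\nu)&=\int L_\nu\,d\nu .\nonumber
\end{align}
Set $J=\infty$ on $\cP(\cA)\setminus\cM$. Thus $L_\nu(x)$ is the least cost of choosing, from the population $\nu$, neighbors that drive a particle along $x$.

For comparison with \cite{M}, define, for $\beta\in\cP(\Theta)$ and $\mu\in\cP(\Theta\times\cP(\Theta))$,
\begin{gather}
I_\theta(\beta)=c(\theta)-\exp\big(-R(\beta\,|\,C(\theta,\cdot)\lambda)\big),\qquad
\tilde I(\mu)=\int I_\theta(\beta)\,\mu(d\theta,d\beta),\nonumber\\
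H_0(\gamma)=\inf\big\{\tilde I(\mu):\Psi\mu=\gamma\text{ and the first marginal of }\mu\text{ is }\lambda\big\}.\label{eq:H0}
\end{gather}
After $\theta$ is identified with $U(\theta)$, the rate function printed in \cite[Theorem 2.3]{M} is \eqref{eq:H0} without the constraint on the marginal.

\begin{theorem}\label{thm:sparse}
Consider the model of this subsection, with $G,f$ bounded and Lipschitz, $U$ continuous, $C$ continuous and positive, and $\rho_n$ satisfying \eqref{eq:rho}.

(i) The empirical measures $\hat\mu^n_T$ satisfy an LDP in the weak topology of $\cP(\cW)$, with speed $\rho_nN^2$ and good rate function
\[
H(\gamma)=\inf\{J(\nu):\nu\in\cM,\ \pr_*\nu=\gamma\}.
\]

(ii) $H$ is the largest lower semicontinuous function such that $H\le H_0$.
\end{theorem}

If the position is part of the state, as it is in \cite{M}, then $\pr$ is injective and the infimum in (i) has at most one term. The next result explains each of our departures from the original statements.

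\begin{proposition}\label{prop:false}
(a) For $d=1$, $\Theta=[-1,1]$ and $U$ the identity, there are $G,f,T$ and a sequence of labeled graphs for which $\hat\mu^n_*$ satisfies an LDP in the weak topology with a good rate function, while $\hat\mu^n_T$ satisfies no LDP. For these $G,f,T$, no map that sends every $\hat\mu^n_*$ to $\hat\mu^n_T$ is continuous for a compact refinement of the weak topology.

(b) In Theorem \ref{thm:sparse}, suppose that $U$ is not constant. Then the large deviation lower bound fails for the function obtained by dropping the marginal constraint from \eqref{eq:H0}.

(c) There is an instance of Theorem \ref{thm:sparse}, with a static position coordinate, in which $H_0\ne H$. In this instance $H_0$ is not lower semicontinuous.
\end{proposition}

\section{Proof of Theorem \ref{thm:sparse}}\label{sec:sparse}

We begin with the only estimate on the dynamics that we need. It holds for any compact label space. Choose $\kappa>0$ such that $(u,v)\mapsto G(u)+f(u,v)$ is $\kappa$-Lipschitz in each variable. Let $\dd_\Theta(\theta,\theta')$ be the given distance on $\Theta$ plus $|U(\theta)-U(\theta')|$, and put
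\[
\|u\|_*=\sup_{t\le T}e^{-3\kappa t}|u(t)|,\qquad\dd(x,y)=\dd_\Theta(\theta_x,\theta_y)+\|u_x-u_y\|_* .
\]
These metrics induce the given topologies of $\Theta$ and $\cX$. Let $\Delta$ be the diameter of $\cX$.

\begin{lemma}\label{lem:fixed}
We have
\begin{equation}\label{eq:contract}
\dd\big(S(\theta,\alpha),S(\theta',\alpha')\big)\le3\,\dd_\Theta(\theta,\theta')+\tfrac12d_W(\alpha,\alpha').
\end{equation}
The set $\cA$ is nonempty and compact, and $\cA=S(\Theta\times\cP(\cA))$. Every network has a unique solution $x$. It takes values in $\cA$, and for every measurable $z:E\to\cX$,
\begin{equation}\label{eq:residual}
\sup_e\dd\big(x(e),z(e)\big)\le2\sup_e\dd\big(z(e),S(\theta(e),z_*K_e)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $u,u'$ be the two paths in \eqref{eq:contract}. Subtract their integral equations, using an optimal coupling of $\alpha$ and $\alpha'$. Since $\kappa\int_0^te^{3\kappa s}ds\le e^{3\kappa t}/3$, we obtain
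\[
\|u-u'\|_*\le|U(\theta)-U(\theta')|+\tfrac13\|u-u'\|_*+\tfrac13d_W(\alpha,\alpha'),
\]
which gives \eqref{eq:contract}. Hence $z\mapsto S(\theta(\cdot),z_*K_\cdot)$ is a contraction with ratio $1/2$ on the measurable maps $E\to\cX$, which form a complete space under the uniform metric. Banach's theorem gives existence, uniqueness and \eqref{eq:residual}.

By induction, the sets $\cX_m$ are nonempty, compact and decreasing, and each contains all values of $x$. Clearly $S(\Theta\times\cP(\cA))\subset\cA$. Conversely, if $y\in\cA$, then for each $m$ we can write $y=S(\theta_y,\alpha_m)$ with $\alpha_m\in\cP(\cX_m)$. Any limit point $\alpha$ of $(\alpha_m)$ lies in $\cP(\cA)$ and satisfies $y=S(\theta_y,\alpha)$.
\end{proof}

We return to the model of Section \ref{sec:ER} and write $\nu^n=N^{-1}\sum_j\delta_{x^j}\in\cP(\cA)$. The LDP follows from two local bounds, which are proved in the next two subsections.

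\begin{lemma}\label{lem:upper}
If $\nu\in\cP(\cA)$ and $t<J(\nu)$, then $\nu$ has an open neighborhood $O$ such that
\[
\limsup_{n\to\infty}(\rho_nN^2)^{-1}\log\Prob(\nu^n\in O)\le-t .
\]
\end{lemma}

\begin{lemma}\label{lem:lower}
If $O\subset\cP(\cA)$ is open and $\nu\in O$, then
\[
\liminf_{n\to\infty}(\rho_nN^2)^{-1}\log\Prob(\nu^n\in O)\ge-J(\nu).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sparse}(i)]
Lemma \ref{lem:lower} is the lower bound for $\nu^n$. A closed set $F\subset\cP(\cA)$ is compact, so for $t<\inf_FJ$ it is covered by finitely many of the neighborhoods in Lemma \ref{lem:upper}. This gives the upper bound. Comparing the two lemmas shows that $J\ge t$ throughout the neighborhood in Lemma \ref{lem:upper}. Thus $J$ is lower semicontinuous, and it is good because $\cP(\cA)$ is compact. Finally, apply the contraction principle to $\hat\mu^n_T=\pr_*\nu^n$.
\end{proof}

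\subsection{The upper bound}

\begin{lemma}\label{lem:dual}
For $\nu\in\cM$,
\begin{equation}\label{eq:dual}
\ell_\nu(\theta,\alpha)=\sup\Big\{\int(1-e^h)\,dm^\nu_\theta\ :\ h:\cA\to\R\text{ continuous},\ \int h\,d\alpha>0\Big\}.
\end{equation}
The infimum in \eqref{eq:L} is attained, and $L_\nu$ is bounded and lower semicontinuous.
\end{lemma}

\begin{proof}
Adding a constant to $h$ does not change the expression in \eqref{eq:DV}. Therefore
\[
e^{-R(\alpha|m)}=\inf\Big\{\int e^h\,dm:\int h\,d\alpha=0\Big\}.
\]
The infimum is the same under the constraint $\int h\,d\alpha>0$, and this gives \eqref{eq:dual}. The constraint in \eqref{eq:dual} is open in $\alpha$ and the integral is continuous in $\theta$, so $\ell_\nu$ is lower semicontinuous. By Lemma \ref{lem:fixed}, the infimum in \eqref{eq:L} is over a nonempty compact set. Hence it is attained, $0\le L_\nu\le\max c$, and each set $\{L_\nu\le s\}=S(\{\ell_\nu\le s\})$ is compact.
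\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
The label marginal of $\nu^n$ is deterministic and tends to $\lambda$. So if $\nu\notin\cM$, some neighborhood of $\nu$ has probability zero for all large $n$.

Let $\nu\in\cM$. Since $L_\nu$ is an increasing limit of continuous functions, there is a continuous $\varphi<L_\nu$ with $\int\varphi\,d\nu>t$. For each $(\theta,\alpha)\in\Theta\times\cP(\cA)$ we have $\ell_\nu(\theta,\alpha)>\varphi(S(\theta,\alpha))$. By \eqref{eq:dual}, there is a continuous $h$ for which
\begin{equation}\label{eq:witness}
\int h\,d\alpha>0,\qquad\int C(\theta,\theta_y)\big(1-e^{h(y)+\delta}\big)\,\nu'(dy)>\varphi\big(S(\theta,\alpha)\big)
\end{equation}
holds at $\nu'=\nu$ and $\delta=0$. For fixed $h$, these conditions are open in $(\theta,\alpha,\nu',\delta)$. As $\Theta\times\cP(\cA)$ is compact, there are functions $h_1,\dots,h_r$, a number $\delta>0$ and an open set $O\ni\nu$ with the following property: for every $(\theta,\alpha)$ and every $\nu'\in O$, some $h_i$ satisfies \eqref{eq:witness}. Shrink $O$ so that $\int\varphi\,d\nu'>t$ on $O$.

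Suppose that $\nu^n\in O$. Recall that $x^j=S(\theta^j,\alpha^j)$, where $\alpha^j=|\Xi_j|^{-1}\sum_kw^{jk}\delta_{x^k}$. For each $j$, choose $h_{i(j)}$ satisfying \eqref{eq:witness} at $(\theta^j,\alpha^j,\nu^n)$. Let $b_{jk}$ be $h_{i(j)}(x^k)$ rounded up to a multiple of $\delta$. Multiplying the two inequalities in \eqref{eq:witness} by $|\Xi_j|$ and $N$ respectively, and summing over $j$, we get
\begin{equation}\label{eq:b}
\sum_{j,k}w^{jk}b_{jk}>0,\qquad\sum_{j,k}C_{jk}\big(1-e^{b_{jk}}\big)>tN^2 .
\end{equation}
The matrix $b$ is determined by the $N$ indices $i(j)$ and the $rN$ rounded values of $h_i(x^k)$. Each of these ranges over a finite set that does not depend on $n$. So $b$ belongs to a deterministic family of $e^{O(N)}$ matrices with uniformly bounded entries.

Fix a member $b$ of this family that satisfies the second inequality in \eqref{eq:b}. By Markov's inequality and $1+s\le e^s$, the first inequality has probability at most
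\[
\mathbb{E}\exp\Big(\sum_{j,k}w^{jk}b_{jk}\Big)=\prod_je^{b_{jj}}\prod_{j\ne k}\Big(1-\rho_nC_{jk}\big(1-e^{b_{jk}}\big)\Big)\le\exp\big(-t\rho_nN^2+O(N)\big),
\]
uniformly in $b$. A union bound gives $\Prob(\nu^n\in O)\le\exp(-t\rho_nN^2+O(N))$, and $N=o(\rho_nN^2)$ by \eqref{eq:rho}.
\end{proof}

\subsection{The lower bound}

We first replace $\nu$ by a model with finitely many colors. Every color is given a positive share of the vertices, including the colors to which $\nu$ gives no mass.

\begin{lemma}\label{lem:block}
Let $\nu\in\cM$ and $0<\epsilon<1$. There are a partition of $\Theta$ into arcs $B_1,\dots,B_r$ with $s_i=\lambda(B_i)>0$, a stochastic matrix $(p_{il})$, and numbers $q_{il}>0$ with $C\ge q_{il}/s_l$ on $B_i\times B_l$, such that the following hold.

(a) The positive numbers $a_i=\exp\big(-\sum_lp_{il}\log(p_{il}/q_{il})\big)$ satisfy $\bar c-\sum_is_ia_i\le J(\nu)+4\epsilon\bar c$.

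(b) Let $(E,\theta,K)$ be a network with solution $x$, and let $\sigma$ be a probability measure on $E$. Suppose that
\[
\sum_i\big|\sigma(\theta\in B_i)-s_i\big|\le\epsilon,\qquad\text{and}\qquad\sum_l\big|K_e(\theta\in B_l)-p_{il}\big|\le\epsilon\quad\text{whenever }\theta(e)\in B_i .
\]
Then $d_W(x_*\sigma,\nu)\le(8+3\Delta)\epsilon$.
\end{lemma}

\begin{proof}
Cut $\Theta$ into finitely many \emph{coarse arcs} of positive length and $\dd_\Theta$-diameter at most $\epsilon$. Take them so short that $\inf C\ge(1-\epsilon)\sup C$ on each product of two coarse arcs. Partition $\cA$ into nonempty Borel cells $A_1,\dots,A_r$ of diameter at most $\epsilon$, each with all its labels in one coarse arc. By Lemma \ref{lem:fixed}, every label occurs in $\cA$, so each coarse arc $B$ has $r_B\ge1$ cells above it. For these cells put
\[
s_i=(1-\epsilon)\nu(A_i)+\epsilon\lambda(B)/r_B>0 .
\]
Because $\nu\in\cM$, these numbers sum to $\lambda(B)$. Cut $B$ into arcs $B_i$ with $\lambda(B_i)=s_i$.

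The function $g(x)=c(\theta_x)-L_\nu(x)$ is nonnegative, and $\int g\,d\nu=\bar c-J(\nu)$. Choose $z_i\in A_i$ with $\nu(A_i)g(z_i)\ge\int_{A_i}g\,d\nu$. By Lemma \ref{lem:dual}, we can write $z_i=S(\eta_i,\alpha_i)$ with $\alpha_i\in\cP(\cA)$ and $g(z_i)=\exp(-R(\alpha_i|m^\nu_{\eta_i}))$. Set
\[
p_{il}=\alpha_i(A_l),\qquad q_{il}=(1-\epsilon)\,C(\eta_i,\eta_l)\,s_l .
\]
The choice of coarse arcs gives $C\ge q_{il}/s_l$ on $B_i\times B_l$, and also $q_{il}\ge(1-\epsilon)^3m^\nu_{\eta_i}(A_l)$.

(a) Jensen's inequality on each cell gives $R(\alpha_i|m^\nu_{\eta_i})\ge\sum_lp_{il}\log\big(p_{il}/m^\nu_{\eta_i}(A_l)\big)$. Hence $a_i\ge(1-\epsilon)^3g(z_i)$, and
\[
\sum_is_ia_i\ge(1-\epsilon)^4\sum_i\nu(A_i)g(z_i)\ge(1-\epsilon)^4\big(\bar c-J(\nu)\big)\ge\bar c-J(\nu)-4\epsilon\bar c .
\]

(b) Put $z(e)=z_i$ when $\theta(e)\in B_i$. For such $e$ we have $\dd_\Theta(\theta(e),\eta_i)\le\epsilon$. Also $d_W(z_*K_e,\alpha_i)\le(1+\Delta)\epsilon$, as one sees by comparing both measures with $\sum_lp_{il}\delta_{z_l}$. Since $z_i=S(\eta_i,\alpha_i)$, the estimates \eqref{eq:contract} and \eqref{eq:residual} give $\sup_e\dd(x(e),z(e))\le(7+\Delta)\epsilon$. Finally, comparing $z_*\sigma$ with $\sum_is_i\delta_{z_i}$, then with $\sum_i\nu(A_i)\delta_{z_i}$, and then with $\nu$ gives $d_W(z_*\sigma,\nu)\le(2\Delta+1)\epsilon$.
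\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
We may assume that $\nu\in\cM$. Apply Lemma \ref{lem:block} with $\epsilon$ so small that $O$ contains the closed ball of radius $(8+3\Delta)\epsilon$ about $\nu$. Let $V_i=\{j:\theta^j\in B_i\}$, so that $|V_i|/N\to s_i$. Let $\mathcal{E}_n$ be the event that, for all $i$ and $l$, every $j\in V_i$ has exactly
\[
k_{il}=\lfloor\rho_nNa_ip_{il}\rfloor
\]
neighbors in $V_l\setminus\{j\}$. On this event, the fraction of $\Xi_j$ that lies in $V_l$ is $(k_{il}+\mathbf{1}_{l=i})/(1+\sum_{l'}k_{il'})$. This tends to $p_{il}$, because $\rho_nN\to\infty$. By Lemma \ref{lem:block}(b), with $\sigma$ uniform on $I_n$, the event $\mathcal{E}_n$ implies $\nu^n\in O$ for large $n$.

Counting the graphs in $\mathcal{E}_n$ gives, for large $n$,
\[
\Prob(\mathcal{E}_n)\ge\prod_{j\ne k}(1-\rho_nC_{jk})\ \prod_{i,l}\bigg[\binom{|V_l|-1}{k_{il}}\Big(\frac{\rho_nq_{il}}{s_l}\Big)^{k_{il}}\bigg]^{|V_i|}.
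\]
Since $\rho_n\to0$, the first product has logarithm $-\rho_nN^2(\bar c+o(1))$. If $p_{il}=0$, the square bracket equals one. Otherwise $k_{il}\to\infty$ and $k_{il}=o(N)$, so by Stirling's formula its logarithm is
\[
k_{il}\log\frac{e\rho_nNq_{il}}{k_{il}}+o(k_{il})=\rho_nN\Big(a_ip_{il}\Big(1-\log a_i-\log\frac{p_{il}}{q_{il}}\Big)+o(1)\Big).
\]
By the definition of $a_i$, the sum over $l$ is $\rho_nN(a_i+o(1))$. Therefore
\[
\liminf_{n\to\infty}(\rho_nN^2)^{-1}\log\Prob(\nu^n\in O)\ge-\bar c+\sum_is_ia_i\ge-J(\nu)-4\epsilon\bar c .
\]
Now let $\epsilon\to0$.
\end{proof}

The LDP is now proved. It remains to compare its rate function with the formula in \cite{M}.

\subsection{The rate function in terms of nested measures}

\begin{proof}[Proof of Theorem \ref{thm:sparse}(ii)]
Let $\mu$ have first marginal $\lambda$, and put $\nu=x^\mu_*\mu\in\cM$. If $\beta=\zeta\lambda$ has a density, then $K^\mu_{(\theta,\beta)}(d\eta,d\beta')=\zeta(\eta)\,\mu(d\eta,d\beta')$. Hence \eqref{eq:network} reads
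\begin{equation}\label{eq:tilt}
x^\mu(\theta,\beta)=S(\theta,\alpha),\qquad\text{where }\alpha(dy)=\zeta(\theta_y)\,\nu(dy).
\end{equation}
Here $R(\alpha|m^\nu_\theta)=\int\zeta\log(\zeta/C(\theta,\cdot))\,d\lambda$, so $L_\nu(x^\mu(\theta,\beta))\le\ell_\nu(\theta,\alpha)=I_\theta(\beta)$. If $\beta$ has no density, then $L_\nu(x^\mu(\theta,\beta))\le c(\theta)=I_\theta(\beta)$. Integrating against $\mu$ gives $J(\nu)\le\tilde I(\mu)$. Thus $H\le H_0$, and $H$ is lower semicontinuous by part (i).

Conversely, take $\nu\in\cM$ and apply Lemma \ref{lem:block}. Let $\beta_i$ have density $p_{il}/s_l$ on $B_l$ for each $l$, and put
\[
\mu_\epsilon=\sum_i(\mathbf{1}_{B_i}\lambda)\otimes\delta_{\beta_i}.
\]
For $\theta\in B_i$, the bound $C\ge q_{il}/s_l$ gives $I_\theta(\beta_i)\le c(\theta)-a_i$. Hence $\tilde I(\mu_\epsilon)\le J(\nu)+4\epsilon\bar c$. The set
\[
E'=\bigcup_i\big\{(\eta,\beta_i):\eta\in B_i,\ \Lambda_{\mu_\epsilon,\eta}=\delta_{\beta_i}\big\}
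\]
has full measure under $\mu_\epsilon$. Since each $\beta_i\ll\lambda$, it also has full measure under $K^{\mu_\epsilon}_e$ for every $e\in E'$. Lemma \ref{lem:block}(b) applies to the network restricted to $E'$, with $\sigma=\mu_\epsilon$, and shows that $\Psi\mu_\epsilon\to\pr_*\nu$ as $\epsilon\to0$. So every lower semicontinuous $H'\le H_0$ satisfies
\[
H'(\pr_*\nu)\le\liminf_{\epsilon\to0}\tilde I(\mu_\epsilon)\le J(\nu).
\]
Taking the infimum over $\nu$ gives $H'\le H$.
\end{proof}

\section{Proof of Theorems \ref{thm:psi} and \ref{thm:transfer}}\label{sec:general}

Here $\Theta$ is again any compact metric space. We first recall the topology of \cite[Section 4.1]{M}, in our notation. Define compact spaces by $\Omega_0=\Theta$ and $\Omega_{m+1}=\Theta\times\cP(\Omega_m)$. On the network of $\mu$, define maps $\tau^\mu_m$ with values in $\Omega_m$ by
\[
\tau^\mu_0(e)=\theta(e),\qquad\tau^\mu_{m+1}(e)=\big(\theta(e),(\tau^\mu_m)_*K^\mu_e\big).
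\]
Put $\Phi_m\mu=(\tau^\mu_m)_*\mu\in\cP(\Omega_m)$. Then $\tT$ is the coarsest topology that makes every $\Phi_m$ continuous.

\begin{proof}[Proof of Theorem \ref{thm:psi}]
The map $\Phi_1$ is the identity. So $\Phi=(\Phi_m)_{m\ge1}$ is injective, and $\tT$ is finer than the weak topology. Since $\Phi$ is an embedding for $\tT$ into the compact metrizable space $\prod_m\cP(\Omega_m)$, the topology $\tT$ is separable and metrizable. The kernel $K^\mu_e$ is jointly Borel in $(\mu,e)$, and by induction so is $\tau^\mu_m(e)$. Hence each $\Phi_m$ is Borel, and $\tT$ has the same Borel sets as the weak topology.

Define continuous maps $F_m:\Omega_m\to\cX$ as follows. Let $F_0(\theta)$ be the constant path at $U(\theta)$ with label $\theta$, and let $F_{m+1}(\theta,\beta)=S(\theta,(F_m)_*\beta)$. Then $F_m\circ\tau^\mu_m$ is the $m$th iterate of the contraction in the proof of Lemma \ref{lem:fixed}, started at $F_0\circ\theta$. Therefore, for every $\mu$,
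\[
d_W\big(x^\mu_*\mu,\,(F_m)_*\Phi_m\mu\big)\le2^{-m}\Delta .
\]
So $\mu\mapsto x^\mu_*\mu$ is a uniform limit of $\tT$-continuous maps. It follows that $\Psi$ is $\tT$-continuous, and hence Borel.

Finally, let $\mu=\hat\mu^n_*$. The labels are distinct, so $\Lambda_{\mu,\theta^k}=\delta_{\hat\mu^n_k}$. The network of $\mu$, restricted to the $N$ atoms of $\mu$, is thus a copy of the graph. Uniqueness in Lemma \ref{lem:fixed} gives $\Psi\hat\mu^n_*=\hat\mu^n_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
This last step is as in \cite{M}. Suppose that a sequence of laws is exponentially tight for one topology and satisfies an LDP in a coarser Hausdorff topology. Then it satisfies the same LDP in the finer topology, and the rate function is good there \cite[Corollary 4.2.6 and Lemma 1.2.18]{DZ}. So $\hat\mu^n_*$ satisfies the LDP for $\tT$ with good rate function $I$. Apply Theorem \ref{thm:psi} and the contraction principle.
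\end{proof}

\section{Proof of Proposition \ref{prop:false}}\label{sec:false}

Parts (a) and (c) have the same cause. Vertices with nearly equal labels can follow different trajectories, and the nested measure cannot tell, in the weak limit, which of them were chosen as neighbors. In both examples $T=1$ and $G=0$, and we write $\chi(v)=\max(-3,\min(v,3))$.

\begin{proof}[Proof of (a)]
Let $f(u,v)=\chi(v)$. For $n\ge3$, split $I_n$ into classes $V_1,V_2,V_3$ of size $N/3+O(1)$. Choose distinct initial states, in $[1-1/n,1]$ on $V_1$ and in $[0,1/n]$ on $V_2\cup V_3$. For $j\in V_1\cup V_2$, put $\Xi_j=V_1$. For $j\in V_3$, put $\Xi_j=V_2$ if $n$ is even and $\Xi_j=V_3$ if $n$ is odd. Then
\[
\hat\mu^n_*\to\mu_\infty=\tfrac13\big(\delta_{(1,\delta_1)}+\delta_{(0,\delta_1)}+\delta_{(0,\delta_0)}\big).
\]
This deterministic sequence satisfies an LDP at every speed, with the good rate function equal to $0$ at $\mu_\infty$ and $\infty$ elsewhere.

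All trajectories stay in $[0,e]$, where the equations are linear. They converge uniformly to $e^t$ on $V_1$ and to $e^t-1$ on $V_2$. On $V_3$ they converge to $e^t-1-t$ along even $n$, and to $0$ along odd $n$. So $\hat\mu^n_T$ has two different subsequential limits, $\gamma_{\rm even}$ and $\gamma_{\rm odd}$. Take an open set $O\ni\gamma_{\rm even}$ whose closure omits $\gamma_{\rm odd}$, and a closed neighborhood $F\subset O$ of $\gamma_{\rm even}$. Suppose that an LDP holds with rate function $H$. The lower bound, along odd $n$, forces $\inf_OH>0$. The upper bound, along even $n$, forces $\inf_FH=0$. This is a contradiction.

A compact topology that refines a Hausdorff topology coincides with it. A map as in the last assertion of (a) would therefore be weakly continuous, and $\hat\mu^n_T$ would converge.
\end{proof}

Requiring the rate function of $\hat\mu^n_*$ to be finite does not rescue the transfer theorem. In the example above, replace the labeled graph with probability $e^{-N^3}$ by one with independent uniform initial states and independent uniform nonempty sets $\Xi_j$. Any nonempty open set contains a finite mixture $\sum_is_i\delta_{(y_i,\beta_i)}$ in which each $\beta_i$ is an empirical measure. To approximate this mixture, place a bounded number of vertices near the atoms of the $\beta_i$, place the others near the $y_i$ in proportions $s_i$, and connect them accordingly. The replacement does this with probability at least $e^{-O(N^2)}$. So $\hat\mu^n_*$ satisfies an LDP at speed $N^3$, with rate $0$ at $\mu_\infty$ and $1$ elsewhere. At this speed, the contradiction for $\hat\mu^n_T$ is unchanged.

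\begin{proof}[Proof of (b)]
Let $\mu$ be the nested empirical measure of one fixed finite graph, and let $\gamma=\Psi\mu$ be its empirical measure of trajectories. The unconstrained infimum at $\gamma$ is at most $\tilde I(\mu)\le\max c<\infty$. The time-zero marginal of $\gamma$ has finite support. That of $\hat\mu^n_T$ is deterministic and tends to $U_*\lambda$, whose support $U(\Theta)$ is infinite. So some open neighborhood of $\gamma$ has probability zero for all large n, which violates the lower bound.
\end{proof}

\begin{proof}[Proof of (c)]
Take $C\equiv1$ and $\Theta=[-\pi,\pi]$. The states are $u=(\theta,v,z)\in\R^3$, with
\[
U(\theta)=(\theta,0,0),\qquad f\big(u,(\theta',v',z')\big)=\big(0,\cos\theta',\chi(v')\big).
\]
On the circle, the same example works with the position stored as $(\cos\theta,\sin\theta)$. Write $[\theta,a,b]$ for the path $t\mapsto(\theta,at,bt^2/2)$ with label $\theta$. If $\alpha$ is the law of a random path $[\eta,a,b]\in\cX$ with $|a|\le1$, then
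\begin{equation}\label{eq:example}
S(\theta,\alpha)=\big[\theta,\ \mathbb{E}\cos\eta,\ \mathbb{E}a\big].
\end{equation}

Let $\nu$ be the law of $[\theta,\pm\frac12,\frac12]$, where $\theta$ has law $\lambda$ and the sign is fair and independent of $\theta$. Let $\alpha_\pm$ be the law of $[\eta,\frac12,\frac12]$, where $\eta$ has density $1\pm\cos\eta$ with respect to $\lambda$. By \eqref{eq:example}, $S(\theta,\alpha_\pm)=[\theta,\pm\frac12,\frac12]$. By induction these paths lie in every $\cX_m$, so $\nu\in\cM$. Moreover $d\alpha_\pm/d\nu\le4$, so $R(\alpha_\pm|\nu)\le\log4$. With $\gamma=\pr_*\nu$ we obtain
\[
H(\gamma)\le J(\nu)\le\tfrac34 .
\]

Now suppose that $\mu$ has first marginal $\lambda$ and $\Psi\mu=\gamma$. Since $\pr$ is injective here, $x^\mu_*\mu=\nu$. If $\beta$ has a density, then by \eqref{eq:tilt} the path $x^\mu(\theta,\beta)$ is driven by a reweighting of $\nu$ that depends only on the label. The sign is still fair after such a reweighting, so \eqref{eq:example} shows that this path has $b=0$. But $b=\frac12$ almost surely under $\nu$. Hence $\mu$-almost every $\beta$ has no density, and $\tilde I(\mu)=1$. Thus $H_0(\gamma)\ge1>H(\gamma)$. By Theorem \ref{thm:sparse}(ii), $H_0$ is not lower semicontinuous.
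\end{proof}

\end{document}
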